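# The Primal-Dual Bound for Submodular Integer Cover Is Optimal in the Value Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a planner buys integer amounts of $n$ resources and can evaluate how much demand any purchase satisfies. When this function $g$ is nondecreasing with diminishing returns, finding the cheapest purchase that satisfies all demand is the *submodular integer cover (SIC)* problem. Fujito and Yabuta showed that a primal-dual algorithm approximates SIC within a factor $\pi(g)$ determined by the minimal solutions of $g$. We prove that, for algorithms accessing $g$ by value queries, this guarantee is optimal at every real value $\rho>1$: on instances with $\pi(g)\le\rho$, any ratio $\beta<\rho$ requires $2^{\Omega(n/\rho)}$ queries.

Our main result concerns set functions. For every fixed $\rho\ge4/3$, ratio $\beta$ takes $2^{\Theta((\rho-\beta)n)}$ queries up to polynomial factors, so polynomially many queries achieve $\rho-\Theta(\log n/n)$ and no better. For $\rho\ge2$ and unit costs we determine the exact base of the exponential. For rational $\rho>4/3$ and functions given by circuits, ratio $\rho-n^{-1/2+\delta}$ is impossible in polynomial time unless NP = RP. In contrast, the corresponding bound for the capacitated supply-demand problem can be improved when all demand must be met and the links into each consumer have equal capacities.

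## 1 Introduction

### 1.1 Submodular Integer Cover

Suppose a company must decide how many batches to order from each of $n$ plants. It has a simulator that reports, for any proposed order, how much demand could be served. How close to the cheapest sufficient order can it come with a limited number of simulations?

Let $A$ be the set of plants, let $\mathbf e^i$ be the $i$th unit vector, and write $|x|=\sum_i x_i$.

**Definition 1.** *A function $g:\mathbb Z_+^A\to\mathbb R$ has* diminishing returns *if each marginal $\Delta_z(i)=g(z+\mathbf e^i)-g(z)$ is nonincreasing in $z$. An instance of* SIC *consists of costs $w\in\mathbb R_+^A$ and a nondecreasing $g$ with diminishing returns that is constant in each $x_i$ from some least value $u_i$ on. The* deficiency *of $x$ is $\varphi(x)=g(u)-g(x)$, and $x$ is a* solution *if $\varphi(x)=0$. The goal is a solution minimizing $\sum_i w_ix_i$.*

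When all $u_i\le1$, $g$ is a submodular *set function*, and we identify 0-1 vectors with sets.

A *query* returns one value of $g$. A *$\beta$-approximation algorithm* outputs, with probability at least $1/2$, a solution of cost at most $\beta\cdot\mathrm{OPT}$. Our query lower bounds allow unlimited computation.

### 1.2 The Primal-Dual Bound

Let $\chi^S$ agree with $u$ on $S\subseteq A$ and vanish elsewhere.

**Definition 2.** *A* minimal completion *of a non-solution $z$ is a minimal $y\in\mathbb Z_+^A$ for which $z+y$ is a solution. Let*
$$\pi(g)=\max\frac{\sum_{i}\Delta_z(i)\,y_i}{\varphi(z)},$$
*where $z$ ranges over the non-solutions of the form $\chi^S$, and $y$ over the minimal completions of $z$.*

**Proposition 3 (Fujito [6] for set functions; Fujito–Yabuta [7, Thm. 9]).** *The primal-dual algorithm* PD *finds a solution of cost at most $\pi(g)\cdot\mathrm{OPT}$.*

For set functions PD makes $O(n^2)$ queries. In general, given $u$, it also performs one binary search per variable. The paper [7] assumes only lattice submodularity, but its Lemma 6 uses diminishing returns along a single coordinate, so we have included that hypothesis (see [15] for the distinction). All our instances satisfy both conditions.

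For set cover in which each element lies in at most $f$ sets, $\pi(g)\le f$. In general $\pi(g)$ need not be an integer. We ask whether any algorithm can do better than $\rho$ on all instances with $\pi(g)\le\rho$.

### 1.3 Related Problems and Previous Work

The other general algorithm for submodular cover is the greedy one. Wolsey [17] proved the ratio $H(\kappa)=\sum_{i\le\kappa}1/i$ for integer-valued set functions with marginals at most $\kappa$, and the hardness of set cover [5] shows that its logarithmic growth is necessary.

As far as we know, the evidence for the optimality of Proposition 3 has come only from set cover with frequency $f$:

- Ratio $f-1-\varepsilon$ is NP-hard for $f\ge3$ [1].
- Ratio $f-\varepsilon$ is Unique-Games-hard [11], and a recent preprint proves NP-hardness for $f=2$ [13].
- On the positive side, $f-\Omega(\ln\ln n/\ln n)$ is achievable for fixed $f$ [10], and $1+(f-1)(1-\kappa^{-1/(f-1)})$ is achievable for sets of size at most $\kappa$ [14].

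These hardness results stop at $\lfloor\rho\rfloor$ and say nothing for $\rho<2$. By [10], such instances cannot rule out $\rho-n^{-c}$ for any $c>0$. Nor do they give superpolynomial query bounds, since a coverage function of frequency $f$ is determined by its values on sets of size at most $f$.

The closest work is that of Esmer, Kulik, Marx, Neuen and Sharma [3,4]. They determine the optimal running time of a $\beta$-approximation that uses only feasibility tests and a black box returning $\rho$-approximate completions. PD is such a black box, so their algorithms apply here. Their lower bound does not, because values of $g$ give additional information. For $\rho\ge2$ we use a solution family like theirs, namely the large sets together with the supersets of a hidden set. What is new is a submodular function for this family that has $\pi(g)\le\rho$ and reveals essentially no more than the black box.

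Hiding a set in a submodular function goes back to Nemhauser and Wolsey [12]. Making such constructions explicit by list decoding is due to Dobzinski and Vondrák [2].

### 1.4 Summary of Results

All lower bounds below hold with unit costs, on instances with $\pi(g)\le\rho$.

1. For set functions and fixed $\rho\ge4/3$, ratio $\beta\in[1,\rho)$ takes $2^{\Theta((\rho-\beta)n)}$ queries up to polynomial factors, even if $\beta$ depends on $n$ (Theorem 10). With polynomially many queries, the possible improvement over PD is $\Theta(\log n/n)$.
2. For set functions with unit costs and $\rho\ge2$, the algorithm of [3], run with PD, is optimal up to polynomial factors (Theorem 12). For example, improving ratio $2$ to $1.5$ takes about $1.208^n$ queries.
3. For integer variables and every $\rho>1$, any improvement, however small, takes $2^{\Omega(n/\rho)}$ queries (Theorem 13).
4. The greedy and primal-dual bounds are asymptotically tight together. For fixed $d$ and large $\rho$, $O(n^d)$ queries do not achieve ratio $\rho-4$, even when $H(\kappa)\le\rho+O(\log\rho)$ (Theorem 14). For set cover with these parameters, [14] achieves $(1-1/e+o(1))\rho$.
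5. For rational $\rho>4/3$ and set functions given by circuits, ratio $\rho-n^{-1/2+\delta}$ in polynomial time implies NP = RP (Theorem 16).

We leave open the case of set functions with $1<\rho<4/3$, and the exact base for $4/3\le\rho<2$.

These lower bounds concern SIC in general, and not the capacitated supply-demand (CSD) problem that motivated [7]. Section 4 shows that some of the fractional ratios obtained there for CSD can be rounded down.

## 2 Lower Bounds for Set Functions

### 2.1 Preliminaries and the Deficiency Function

We begin with a standard indistinguishability argument.

**Lemma 4.** *Let $g_P$ be instances indexed by a random $P$, and let $g_0$ be a function independent of $P$. Suppose some vectors are called* revealing *for $P$, so that*

1. *$g_P(z)=g_0(z)$ unless $z$ is revealing,*
2. *every $\beta$-approximate solution of $g_P$ is revealing, and*
3. *each fixed $z$ is revealing with probability at most $\eta$.*

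*Then a $\beta$-approximation algorithm making at most $Q$ queries on these instances has $Q+1\ge1/(2\eta)$.*

*Proof.* Fix the random bits and run the algorithm on $g_0$ for at most $Q$ queries. Its queries and its output form a list of at most $Q+1$ vectors independent of $P$. If none is revealing, the run on $g_P$ is the same and fails. So the success probability is at most $(Q+1)\eta$. □

Our instances have two ways of reaching a solution. Below, $t$ measures the distance remaining along an obvious expensive route, and $s$ the distance along a hidden cheap one.

**Definition 5.** *A pair $(\rho,\mu)$ with $\mu\in\{0,\frac13,\frac12\}$ is* admissible *if $(1+\mu)\rho\ge2$ and $\mu\rho<1$. For such a pair let $C=\rho^\rho/(\rho-1)^{\rho-1}$ and*
$$\Phi(s,t)=\begin{cases}0&\text{if } s\le0\text{ or }t\le0,\\ t^\rho&\text{if }0<t\le\rho s,\\ C\,s\,(t-s)^{\rho-1}&\text{if }t>\rho s>0.\end{cases}$$

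Every $\rho\ge4/3$ belongs to an admissible pair: take $\mu=\frac12$ if $\rho<2$, and $\mu=0$ otherwise. On each line of direction $(1,1)$ with $t>s$, the third formula is the tangent to $t^\rho$ that vanishes at $s=0$.

Let $\Omega=\{s>0,\ t>0\}$, $d_1=(1,1)$ and $d_0=(\mu,1)$. Write $D_j$ for differentiation along $d_j$. Set $G_j=D_j\Phi$ on $\Omega$ and $G_j=0$ elsewhere.

**Lemma 6.** *The function $\Phi$ is continuous. On $\Omega$ it is positive and continuously differentiable, with*
$$\Phi_s\ge0,\qquad\Phi_t\ge0,\qquad s\Phi_s+t\Phi_t=\rho\Phi.\tag{1}$$
*Each of $G_0,G_1$ is nondecreasing along every line of direction $d_0$ or $d_1$.*

*Proof.* Put $v=t-s$. Where $t>\rho s>0$,
$$\Phi_s=Cv^{\rho-2}(t-\rho s),\qquad\Phi_t=C(\rho-1)s\,v^{\rho-2}.$$
On the ray $t=\rho s$ the third formula thus gives $\Phi=t^\rho$, $\Phi_s=0$ and $\Phi_t=\rho t^{\rho-1}$, in agreement with the second. Also $\Phi$ tends to $0$ at the boundary of $\Omega$. The last part of (1) is Euler's identity, as $\Phi$ is homogeneous of degree $\rho$.

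Where $0<t<\rho s$, every $D_iD_j\Phi$ equals $\rho(\rho-1)t^{\rho-2}>0$. Where $t>\rho s>0$,
$$\begin{aligned}D_1D_1\Phi&=0,\\ D_0D_1\Phi&=C(1-\mu)(\rho-1)v^{\rho-2},\\ D_0D_0\Phi&=C(1-\mu)(\rho-1)v^{\rho-3}\bigl[2\mu v+(1-\mu)(\rho-2)s\bigr].\end{aligned}$$
Since $v>(\rho-1)s$, the bracket is at least $((1+\mu)\rho-2)s\ge0$.

A line of direction $d_i$ meets $\Omega$ in a forward half-line or not at all. It meets the ray $t=\rho s$ at most once, because $\mu\rho<1<\rho$. Hence $G_j$ is nonnegative and nondecreasing on that half-line, and it is zero before it. □

### 2.2 Planted Instances

Fix an admissible pair, integers $1\le K<T$, and a set $P\subseteq A$ of size $K$. For $S\subseteq A$ define
$$s(S)=K-|S\cap P|-\mu|S\setminus P|,\qquad t(S)=T-|S|,$$
$$\varphi_P(S)=\Phi(s(S),t(S)),\qquad g_P(S)=\Phi(K,T)-\varphi_P(S).$$
Since $s(A)\le0$, the deficiency of $g_P$ is $\varphi_P$. A set $S$ is a solution iff $s(S)\le0$ or $t(S)\le0$. With unit costs the optimum is $K$, attained by $P$.

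**Lemma 7.** *The function $g_P$ is nondecreasing and submodular. For $i\notin S$ we have $\Delta_S(i)\le G_j(s(S),t(S))$, where $j=1$ if $i\in P$ and $j=0$ otherwise.*

*Proof.* Let $p(S)=(s(S),t(S))$. Adding $i$ moves this point by $-d_j$, so
$$\Delta_S(i)=\int_0^1G_j(p(S)-\theta d_j)\,d\theta.$$
By Lemma 6 the integrand lies between $0$ and $G_j(p(S))$. Enlarging $S$ subtracts a nonnegative combination of $d_0$ and $d_1$ from $p(S)$, which cannot increase the integrand. □

The next lemma is the key step.

**Lemma 8.** $\pi(g_P)\le\rho$.

*Proof.* Let $S$ be a non-solution, and evaluate all functions at $(s,t)=(s(S),t(S))\in\Omega$. Let $Y$ be a minimal completion of $S$, with $a$ elements in $P$ and $b$ outside. Minimality gives $a+b-1<t$, and hence $a+b\le t$. By Lemma 7,
$$\sum_{i\in Y}\Delta_S(i)\le aG_1+bG_0=(a+\mu b)\Phi_s+(a+b)\Phi_t.$$
By (1) this is at most $\rho\Phi$ if $a+\mu b\le s$. The same holds if $t\le\rho s$, since then $\Phi_s=0$. So assume $a+\mu b>s$ and $t>\rho s$.

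If $\mu=0$, then $a\le|P\setminus S|=s$, a contradiction. Hence $\mu>0$, and both $s$ and $a+\mu b$ are multiples of $\mu$. This gives $a+\mu(b-1)\ge s$, so minimality forces $b=0$.

If $a=1$, the sum is a single marginal and is at most $\Phi$. If $a\ge2$, minimality gives $s>a-1$, and hence $s\ge a-1+\mu$. Where $t>\rho s$ we have $G_1=C(t-s)^{\rho-1}=\Phi/s$. The sum is therefore at most
$$\frac{a}{a-1+\mu}\,\Phi\le\frac2{1+\mu}\,\Phi\le\rho\Phi.\qquad\square$$

Thus the one condition $(1+\mu)\rho\ge2$ gives both submodularity and the bound on overshooting in the last step. With $\mu=\frac12$ it is the source of the constant $4/3$.

Call $S$ *revealing* if $t(S)>\max\{0,\rho s(S)\}$. Any other set has $\varphi_P(S)=\max\{0,t(S)\}^\rho$, which is independent of $P$. Every solution of size less than $T$ is revealing.

**Lemma 9.** *Let $\gamma=1/\rho-\mu>0$ and $h=\rho K-T$. Every revealing set satisfies*
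$$|S\cap P|>\gamma|S|+h/\rho.\tag{2}$$
*If $P$ is a uniformly random $K$-set and $\lambda=\gamma n/K\ge e$, then each fixed $S$ is revealing with probability at most $\lambda^{-h/\rho}$.*

*Proof.* Let $m=|S|$ and $a=|S\cap P|$. The inequality $t>\rho s$ reads $\rho(1-\mu)a>(1-\rho\mu)m+h$, which implies (2).

Any $j$ given elements all lie in $P$ with probability at most $(K/n)^j$. Expanding $\lambda^a=\prod_{i\in S}(1+(\lambda-1)\mathbf 1[i\in P])$ gives
$$\mathbb E[\lambda^a]\le\bigl(1+(\lambda-1)K/n\bigr)^m\le e^{\gamma m}\le\lambda^{\gamma m}.$$
Now apply Markov's inequality to (2). □

### 2.3 Analysis

Let $Q(n,\rho,\beta)$ be the least worst-case number of queries of a $\beta$-approximation algorithm for set functions on $n$ elements with unit costs and $\pi(g)\le\rho$.

Both upper bounds use the following observation. For $Z\subseteq A$, the function $S\mapsto g(Z\cup S)$ on $A\setminus Z$ also has $\pi\le\rho$. So if $O$ is an optimal solution, PD extends $Z$, in $O(n^2)$ queries, to a solution of cost at most
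$$w(Z)+\rho\,w(O\setminus Z).\tag{3}$$

**Theorem 10.** *For every real $\rho\ge4/3$ there is $c>0$ such that, for all $n$ and all $1\le\beta<\rho$,*
$$\tfrac16\,e^{c(\rho-\beta)n}-1\ \le\ Q(n,\rho,\beta)\ \le\ O\!\left(n^3\,4^{(\rho-\beta)n/(\rho-1)}\right).$$
*The upper bound is attained by a deterministic algorithm that allows arbitrary costs.*

*Proof.* Put $\varepsilon=\rho-\beta$ and fix an admissible $\mu$. For $1\le K\le\gamma n/e$ take $T=\lfloor\beta K\rfloor+1$. Every $\beta$-approximate solution of $g_P$ then has size less than $T$, and $h\ge\varepsilon K-1$. Lemmas 4 and 7–9 show that an algorithm making $Q$ queries on these instances has
$$Q+1\ge\tfrac12(\gamma n/K)^{(\varepsilon K-1)/\rho}.\tag{4}$$
Take $K=\lfloor\gamma n/e\rfloor$ and $c=\gamma/(e\rho)$. Since $\varepsilon+1\le\rho$, the right side of (4) is at least $\frac12e^{c\varepsilon n-1}$ whenever $\varepsilon K\ge1$. If $\varepsilon K<1$, then $c\varepsilon n<1$ and the claimed bound is trivial.

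For the upper bound let $\ell=\lfloor(\rho-1)/\varepsilon\rfloor\ge1$. Split $A$ into at most $\min\{\ell,n\}$ blocks, each of size at most $\lceil n/\ell\rceil\le2\varepsilon n/(\rho-1)+1$. Extend every subset of every block by PD, and return the cheapest result. Some block $B$ has $w(O\cap B)\ge w(O)/\ell$. For $Z=O\cap B$, the cost (3) is at most $(\rho-(\rho-1)/\ell)\,w(O)\le\beta w(O)$. □

**Corollary 11.** *Fix $\rho\ge4/3$ and consider set functions with unit costs and $\pi(g)\le\rho$. For fixed $d\ge4$, the best ratio achievable with $O(n^d)$ queries is $\rho-\Theta(\log n/n)$. No fixed ratio below $\rho$ is achievable with $F(\mathrm{OPT})\,n^{O(1)}$ queries, for any function $F$.*

*Proof.* The first claim follows from Theorem 10, and the second from (4) with a sufficiently large constant $K$. □

For $\rho\ge2$ the bounds can be matched exactly. Let $p_k$ be the maximum, over $S\subseteq A$, of the probability that a uniformly random $k$-set $P$ satisfies
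$$|S|+\rho|P\setminus S|\le\beta k.\tag{5}$$
Put $N=\max_{0\le k\le n/\beta}1/p_k$. This is the quantity in [3, Eq. (5)] for a polynomial-time $\rho$-approximate extension algorithm. Its exponential growth rate in $n$ is the constant $\mathsf{best}(\rho,1,\beta)$ of [3], which can be computed to any precision. For $\rho=2$ it is about $1.659$ at $\beta=1.1$ and about $1.208$ at $\beta=1.5$ [4].

**Theorem 12.** *For all real $\rho\ge2$ and $1\le\beta<\rho$,*
$$\frac{N}{2(n+1)}-1\le Q(n,\rho,\beta)\le O(n^3N).$$

*Proof.* The upper bound is the algorithm of [3]. For each $k\le n/\beta$, draw $\lceil1/p_k\rceil$ random sets of the size that attains $p_k$, and extend them by PD. Return the smallest of these solutions and $A$. By symmetry and (3), this succeeds with probability at least $1-1/e$.

For the lower bound we may assume that $N=1/p_k$ with $k\ge1$. Take $\mu=0$, $K=k$ and $T=\lfloor\beta k\rfloor+1$. A revealing set has $|S|+\rho|P\setminus S|<T\le\beta k+1$.

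If $P\subseteq S$, then $|S|\le T-1$ and (5) holds. Otherwise, adding an element of $P\setminus S$ lowers the left side by $\rho-1\ge1$, so the enlarged set satisfies (5). In either case one of at most $n+1$ sets determined by $S$ satisfies (5). Apply Lemma 4 with $\eta=(n+1)p_k$. □

## 3 Extensions

### 3.1 Integer Variables

For integer variables, $\pi(g)$ inspects only the corners $\chi^S$ of the box. This permits a simpler construction, which covers every $\rho>1$ and removes even the $\log n/n$ improvement.

**Theorem 13.** *Let $1\le\beta<\rho$ and $k=\lfloor n/(e\rho)\rfloor\ge2$. Every $\beta$-approximation algorithm for SIC with $n$ variables, unit costs and $\pi(g)\le\rho$ makes at least $e^k/2-1$ queries in the worst case.*

*Proof.* Choose an integer $L\ge1/(\rho-\beta)$. Put $K=kL$ and $T=\lfloor\rho K\rfloor>\beta K$, and let $P$ be a uniformly random $k$-set. Declare $z$ a solution if $|z|\ge T$, or if $z_i\ge L$ for all $i\in P$. The optimum is $K$. Give a non-solution $z$ the deficiency $F(|z|)$, where
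$$F(m)=\begin{cases}K-m&\text{if }m\le K-1,\\2^{K-1-m}&\text{if }m\ge K-1,\end{cases}$$
and let $g_P=K-\varphi$.

The differences $D(m)=F(m)-F(m+1)=\min\{1,2^{K-2-m}\}$ are nonincreasing. At a non-solution of size $m$, a step that does not reach a solution has marginal $D(m)$. A step that does has $m\ge K-1$ and marginal $F(m)=D(m-1)$. Hence distinct non-solutions $z\le z'$ satisfy
$$\Delta_{z'}(i)\le D(|z'|-1)\le D(|z|)\le\Delta_z(i).$$
Marginals at solutions vanish, so $g_P$ is nondecreasing with diminishing returns.

Since $k\ge2$, every $u_i$ equals $T$, and the only corner that is not a solution is $0$. There all marginals equal $1$, the deficiency is $K$, and minimal completions have size at most $T$. So $\pi(g_P)\le T/K\le\rho$.

Call $z$ revealing if it is a solution with $|z|<T$. A fixed $z$ with $|z|<T$ has fewer than $\rho k\le n/e$ coordinates of value at least $L$. These coordinates contain $P$ with probability at most $e^{-k}$, and Lemma 4 applies. □

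### 3.2 Combining the Greedy and Primal-Dual Bounds

One might hope to beat both $\pi(g)$ and $H(\kappa)$ by a constant factor when they are close, as [14] does for set cover. We rule this out by multiplying a function of the Nemhauser–Wolsey type [12] by a linear factor.

**Theorem 14.** *Fix a real $\rho\ge5$ and an integer $d\ge1$. Ratio $\rho-4$ requires $\Omega(n^{d+1})$ queries on integer-valued set functions with unit costs, $\pi(g)\le\rho$, and marginals at most $8d^3\rho^5e^\rho$.*

*Proof.* Put $q=\lceil d\rho\rceil$, $K=q+d$ and $T=\lfloor(\rho-3)q\rfloor$. Then $T>(\rho-4)K$. Define $\psi(T)=T$ and
$$\psi(j)=\psi(j+1)+\left\lceil\frac{\psi(j+1)}{q-1}\right\rceil\ \ (j<T),\qquad\psi(j+1)=\Bigl(1-\frac1q\Bigr)\psi(j)\ \ (j\ge T).$$
The differences $D(j)=\psi(j)-\psi(j+1)$ are nonincreasing and satisfy $qD(j)\ge\psi(j)$. For $j<T$ we also have $D(j)/\psi(j)\le1/q+1/T$.

For a $K$-set $P$, with $a=|S\cap P|$ and $b=|S\setminus P|$, let
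$$\varphi_1(S)=(K-\max\{a,d\})\,\psi(b+\min\{a,d\}),\qquad\varphi_2(S)=\max\{0,T-|S|\}.$$
Let $\varphi=\varphi_1\varphi_2$ and $g_P=\varphi(\emptyset)-\varphi$. This function is integer-valued. Its solutions are the supersets of $P$ and the sets of size at least $T$.

*Submodularity.* When $a<d$, any new element lowers $\varphi_1$ by $qD(a+b)$. When $a\ge d$, an element of $P$ lowers it by $\psi(b+d)$, and any other element by $(K-a)D(b+d)$. These drops are nonincreasing in $a$ and $b$; at $a=d$ this uses $qD(b+d-1)\ge\psi(b+d)$. The drop of $\varphi$ is
$$[\varphi_1(S)-\varphi_1(S+i)]\,\varphi_2(S)+\varphi_1(S+i)\,[\varphi_2(S)-\varphi_2(S+i)].$$
All four factors are nonnegative and nonincreasing in $S$, so $g_P$ is nondecreasing and submodular.

*The bound on $\pi$.* By the same identity, $\Delta_S(i)/\varphi(S)$ is at most the sum of the relative drops of $\varphi_1$ and $\varphi_2$. A minimal completion has at most $T-|S|$ elements, so $\varphi_2$ contributes at most $1$ in total. If $a\ge d$, the elements of $P$ contribute $1/(K-a)$ each through $\varphi_1$, and so at most $1$ in total. Every other relative drop of $\varphi_1$ is at most $1/q+1/T$. Thus $\pi(g_P)\le T/q+3\le\rho$.

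*The marginals.* For $j<T$ we have $\psi(j)+q-1\le\frac q{q-1}(\psi(j+1)+q-1)$. Hence $\psi(0)\le(T+q)e^{T/(q-1)}\le\rho qe^\rho$. Every marginal is at most $\varphi(\emptyset)=qT\psi(0)\le8d^3\rho^5e^\rho$.

Finally, call $S$ revealing if $|S|<T$ and $a>d$. Any other set has $\varphi(S)=q\psi(|S|)\varphi_2(S)$. For random $P$, a fixed set is revealing with probability at most $(TK/n)^{d+1}$, and Lemma 4 applies. □

### 3.3 Functions Given by Circuits

Following [2], we let the planted set encode a satisfying assignment.

**Proposition 15 (Guruswami–Sudan [9]).** *Given $m$ distinct points of $\mathbb F_K^2$, one can list all polynomials of degree less than $r$ whose graphs contain more than $\sqrt{mr}$ of them, in time polynomial in $m$, $r$ and $K$.*

**Theorem 16.** *Fix a rational $\rho>4/3$ and $0<\delta<1/2$. Consider unit-cost instances given by a Boolean circuit, promised to compute a nondecreasing, submodular, integer-valued set function with $\pi(g)\le\rho$. A randomized polynomial-time algorithm with ratio $\rho-n^{-1/2+\delta}$, for all large $n$, implies* NP = RP.

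*Proof.* By Valiant and Vazirani [16], it suffices to find the satisfying assignment of a formula $\Psi$ that has exactly one. We may assume that its number $r$ of variables is large.

Choose $\mu\in\{0,\frac13,\frac12\}$ with $(1+\mu)\rho>2$ and $\gamma=1/\rho-\mu>0$. Take a prime $K=\Theta(r^{1/\delta})$, and let $A=\mathbb F_K^2$. Put $\rho'=\rho-1/K$, so that $(\rho',\mu)$ is admissible, and put $T=\lfloor\rho'K-\rho r/\gamma\rfloor$. Then $T>K$ and
$$T/K\ge\rho-O(K^{\delta-1})>\rho-n^{-1/2+\delta}.$$
Let $P$ be the graph of the polynomial whose coefficient vector is the satisfying assignment. Let $\varphi_P$ be the deficiency of Sect. 2.2 for $(\rho',\mu)$. By (2), a revealing set of size $m$ contains more than $\gamma m+r/\gamma\ge2\sqrt{mr}$ points of $P$.

*Rounding.* Let $\tilde\varphi(S)=0$ for solutions. For non-solutions let
$$\tilde\varphi(S)=R(S)+4\cdot3^{t(S)},$$
where $R(S)$ is an integer within $1$ of $9^T\varphi_P(S)$. It can be computed in polynomial time from $s(S)$ and $t(S)$, and we compute it from $t(S)$ alone when $S$ is not revealing. Put $g=\tilde\varphi(\emptyset)-\tilde\varphi$.

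At a non-solution $S$, the term $4\cdot3^{t}$ contributes at least $8\cdot3^{t(S)-1}$ to each marginal. At any proper superset it contributes at most $4\cdot3^{t(S)-1}$. The difference is at least $4$, which absorbs the four rounding errors in a comparison of two marginals. So $g$ is nondecreasing and submodular.

Each marginal of $g$ exceeds $9^T$ times that of $g_P$ by at most $5\cdot3^T$. At a non-solution we have $t\ge1$ and $s\ge1/3$, so $\tilde\varphi\ge9^T\varphi_P\ge9^T3^{-\rho}$. Minimal completions have at most $T$ elements, and hence
$$\pi(g)\le\rho'+5T\,3^{\rho-T}\le\rho.$$

*Evaluation without knowing $P$.* If $|S|\ge T$, then $\tilde\varphi(S)=0$. Otherwise apply Proposition 15 to $S$, and test whether a listed coefficient vector is a 0-1 vector satisfying $\Psi$. If one is, then $P$ is known and $\tilde\varphi(S)$ can be computed directly. If none is, then $S$ is not revealing and $\tilde\varphi(S)$ depends only on $|S|$. This gives a circuit for $g$, constructible from $\Psi$ in polynomial time.

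With probability at least $1/2$, the assumed algorithm returns a solution of size less than $T$. That solution is revealing, so decoding it yields the satisfying assignment. □

## 4 Comparison with the CSD Problem

In CSD, supplier $i$ produces any number of batches of size $\kappa_i$, at cost $w_i$ each. Consumer $j$ has demand $b_j$ and a set $N_j$ of suppliers, and can receive at most $c_{ij}$ from $i\in N_j$. We consider the case in which all demand must be met and $c_{ij}=c_j$ for all $i\in N_j$.

Put $k_j=|N_j|-\lceil b_j/c_j\rceil+1$, which is at least $1$ in a feasible instance. When $b_j=c_j$ the problem is capacitated set cover, for which [8] gives ratio $\max_jk_j$. For general $b_j$, the bound of [7] can be almost one larger. If each consumer has three suppliers, $c_j=c\ge2$ and $b_j=c+1$, then $k_j=2$ while that bound is $3c/(c+1)$. Access to the network removes this fractional part.

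**Theorem 17.** *Fix an integer $k\ge2$. CSD in which all demand must be met, $c_{ij}=c_j$, and $k_j\le k$ for all $j$, has a polynomial-time $k$-approximation.*

*Proof.* In a feasible plan, fewer than $k_j$ suppliers of $j$ are idle. For each $Z\subseteq N_j$ with $|Z|<k_j$, introduce a variable $p_{jZ}\ge0$ indicating that $Z$ is the idle set, and flows $y_{ijZ}\ge0$ for $i\in N_j\setminus Z$. Minimize $\sum_iw_ix_i$ subject to
$$\sum_Zp_{jZ}=1,\qquad y_{ijZ}\le c_jp_{jZ},\qquad\sum_iy_{ijZ}=b_jp_{jZ},$$
$$\sum_{Z\not\ni i}p_{jZ}\le x_i\quad(i\in N_j),\qquad\sum_{j,Z}y_{ijZ}\le\kappa_ix_i,\qquad x\ge0.$$
This is a relaxation of polynomial size. Given an optimal solution, draw $\theta$ uniformly from $(0,1/k]$ and put $\sigma=1-(k-1)\theta$. Order nothing from $i$ if $x_i<\theta$, and $\lceil x_i/\sigma\rceil$ batches otherwise.

*Feasibility.* Let $I_j=\{i\in N_j:x_i<\theta\}$. Any $k_j$ suppliers of $j$ have total $x$-value at least $1$, since no $Z$ contains them all. Thus $|I_j|\le k_j-1\le k-1$. The sets $Z\supseteq I_j$ therefore have total $p$-value at least $1-\sum_{i\in I_j}x_i\ge\sigma$. Add their flows and divide by this total. The result meets the demand of $j$, respects $c_j$, and avoids $I_j$. Over all consumers, supplier $i$ ships at most $\kappa_ix_i/\sigma$.

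*Cost.* Put $X=kx_i$ and $U=k\sigma$, which is uniform on $[1,k)$. If $X\le1$, supplier $i$ makes one batch with probability $X$, and none otherwise. If $X>1$, let $m=\lceil X\rceil-1$. Then
$$\mathbb E\lceil X/U\rceil\le m+\Pr[U<X/m]\le m+\frac{X-m}{m(k-1)}\le X.$$
So the expected cost is at most $k\cdot\mathrm{OPT}$.

To derandomize, note that the set $\{i:x_i<\theta\}$ takes at most $n+1$ values. For each of them, use the value of $\sigma$ at the infimum of the corresponding $\theta$. The feasibility argument still applies, and the cost does not increase. □

This class contains vertex cover in $k$-uniform hypergraphs, so ratio $k-\varepsilon$ is Unique-Games-hard for it [11].

## References

1. Dinur, I., Guruswami, V., Khot, S., Regev, O.: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. **34** (2005)
2. Dobzinski, S., Vondrák, J.: From query complexity to computational complexity. In: Proc. 44th STOC (2012)
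3. Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Optimally repurposing existing algorithms to obtain exponential-time approximations. arXiv:2306.15331 (2023)
4. Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Approximate monotone local search for weighted problems. arXiv:2308.15306 (2023)
5. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45** (1998)
6. Fujito, T.: On approximation of the submodular set cover problem. Oper. Res. Lett. **25** (1999)
7. Fujito, T., Yabuta, T.: Submodular integer cover and its application to production planning. In: Proc. WAOA 2004
8. Guha, S., Hassin, R., Khuller, S., Or, E.: Capacitated vertex covering with applications. In: Proc. 13th SODA (2002)
9. Guruswami, V., Sudan, M.: Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inform. Theory **45** (1999)
10. Halperin, E.: Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. SIAM J. Comput. **31** (2002)
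11. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. System Sci. **74** (2008)
12. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3** (1978)
13. OpenAI: The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math (2026)
14. Saket, R., Sviridenko, M.: New and improved bounds for the minimum set cover problem. In: Proc. APPROX 2012
15. Soma, T., Yoshida, Y.: A generalization of submodular cover via the diminishing return property on the integer lattice. In: Proc. NIPS 2015
16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoret. Comput. Sci. **47** (1986)
17. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica **2** (1982)
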